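# Representability in Robust Linear Bilevel Optimization: Lipschitz Semialgebraic Functions on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which objective functions can be modeled by an optimistic robust bilevel problem with a wait-and-see follower. We consider continuous linear problems with real data and no coupling constraints. The uncertainty ranges over a polytope and affinely perturbs the follower's right-hand side and the coefficients of the leader's variables. Such a problem represents the function obtained by minimizing its worst-case cost over auxiliary leader variables. We prove that a real-valued function on a polytope in $\mathbb R^n$ is representable if and only if it is Lipschitz continuous and semialgebraic. One uncertain parameter and two follower variables always suffice. So do one follower variable and $n+1$ auxiliary variables. The number of auxiliary variables cannot be bounded in the first form, nor the number of uncertain parameters in the second. The construction rests on resolution of singularities, and we do not bound its size. We also show that every real algebraic number is the optimal value of an instance with rational data, and we determine the representable functions of several neighboring models.

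## 1. Introduction

In a bilevel problem, a leader optimizes her objective while anticipating the optimal reaction of a follower. If the data are uncertain, the model depends on what the follower knows. A wait-and-see follower acts last: the leader commits to a decision, an adversary selects a scenario, and the follower responds to both. We refer to Beck et al. (2023) for a survey.

When all constraints are linear, one may expect the leader's worst-case cost to be piecewise linear. This is true for deterministic linear bilevel problems. It is also true for two-stage robust linear problems with fixed recourse, in which the two players share an objective and a worst case occurs at a vertex of the uncertainty polytope.

Lefebvre and Thürauf (2026) observe that the vertex property fails once the objectives differ. Their column-and-constraint generation (CCG) method nevertheless reaches any positive tolerance in finitely many iterations, and their proof uses the Lipschitz continuity of the leader's cost. This raises a natural question. *Apart from Lipschitz continuity, how much structure does the linear model retain?* We show that, once auxiliary leader variables are allowed, the only other restriction is that the function be semialgebraic.

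**Literature Review.** Representability theory asks what a class of optimization problems can express with the help of auxiliary variables. Jeroslow and Lowe (1984) answer this for mixed-integer linear problems. Basu et al. (2021) do so for linear and mixed-integer linear bilevel problems; in the continuous case, the representable sets are the finite unions of polyhedra.

The closest work is by Bolte et al. (2024). They show that polynomial bilevel problems whose follower optimizes over a bounded box have exactly the locally bounded, lower semicontinuous, semialgebraic functions as optimistic value functions. Their follower solves a polynomial problem, which can enforce polynomial equations exactly. Our follower solves a linear problem and we have no coupling constraints. Nonlinear equations can therefore only be penalized, with a finite weight, and this is the main difficulty. Ashkenazi-Golan et al. (2019) show that the values of matrix games depending polynomially on one parameter are the continuous piecewise rational functions. We use closure properties of the same kind in Section 4.2.

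For robust bilevel problems with a wait-and-see follower, CCG methods are analyzed by Xu (2023) and Lefebvre and Thürauf (2026). We are not aware of an earlier representability result for this class. Our main tools are classical: resolution of singularities (Hironaka 1964), the extension formula of McShane (1934), and exact penalization (Clarke 1983).

**Contributions.** For the continuous linear model specified in Section 2, we prove the following.

(i) The representable functions on a polytope are exactly the Lipschitz semialgebraic ones. Each has a representation with one uncertain parameter and two follower variables, and another with one follower variable and $n+1$ auxiliary variables (Theorem 1).

(ii) Auxiliary variables cannot be avoided. Moreover, a bounded number of uncertain parameters suffices for all such functions only if at least two follower variables and arbitrarily many auxiliary variables are allowed (Theorem 2).

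(iii) The optimal values of feasible instances with rational data are exactly the real algebraic numbers. The decision problem is $\exists\mathbb R$-hard with one uncertain parameter and two follower variables (Corollaries 2 and 3).

(iv) We characterize the representable functions when coupling constraints or integer follower variables are added (Proposition 3).

Section 2 introduces the model and states the main theorem. Section 3 derives a min-max formula for Lipschitz semialgebraic functions, which Section 4 turns into bilevel instances. Section 5 contains the lower bounds and algorithmic consequences. Section 6 treats other problem variants, and Section 7 concludes.

## 2. Problem Statement and Basic Properties

We study the problem
$$\min_{v\in P}Q(v),\qquad Q(v):=\sup_{u\in U}\xi(v,u),\qquad \xi(v,u):=c_v^\top v+\inf_{y\in S(v,u)}c_y^\top y, \tag{1}$$
where $S(v,u)$ is the solution set of the follower's problem
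$$\min_{y\in\mathbb R^{n_y}}\ d^\top y\quad\text{s.t.}\quad C(u)v+Dy\ge b(u). \tag{2}$$
We write $Y(v,u)$ for the feasible set of (2) and put $\xi(v,u)=+\infty$ if it is empty.

**Standing Assumption 1.** *The sets $P$ and $U\subset\mathbb R^{n_u}$ are nonempty polytopes, the maps $C(\cdot)$ and $b(\cdot)$ are affine, and $\{(v,u,y):v\in P,\ u\in U,\ y\in Y(v,u)\}$ is compact.*

This is the setting of Section 4.2 in Lefebvre and Thürauf (2026), with continuous leader variables. We call a function of $(v,u)$ *biaffine* if it is affine in each argument. The constraints in (2) thus compare linear forms in $y$ with arbitrary biaffine functions.

**Definition 1.** *Let $X\subset\mathbb R^n$ be a nonempty polytope. An instance of (1) with $P\subset\mathbb R^n\times\mathbb R^k$ represents $f:X\to\mathbb R$ with $k$ auxiliary variables if*
$$f(x)=\inf\{Q(x,w):(x,w)\in P\}\quad\text{for all }x\in X.$$

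A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, quantifiers may also be used in such descriptions. See Bochnak et al. (1998) for this and for the basic facts on dimension used below.

**Theorem 1 (Representability).** *Let $X\subset\mathbb R^n$ be a nonempty polytope and $f:X\to\mathbb R$. The following are equivalent.*

*(i) Some instance of (1) represents $f$.*

*(ii) The function $f$ is Lipschitz continuous and semialgebraic.*

*(iii) An instance with $n_u=1$ and $n_y=2$ represents $f$.*

*(iv) An instance with $n_y=1$ and $n+1$ auxiliary variables represents $f$.*

Table 1 compares this result with the variants treated in Section 6.

TABLE 1. Representable real-valued functions on a polytope.

| Model | Representable functions |
|---|---|
| Two-stage robust ($d=c_y$) | convex piecewise linear |
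| $C$ constant, or $U$ finite | continuous piecewise linear |
| **Problem (1)** | **Lipschitz semialgebraic** |
| Problem (1) with coupling constraints | bounded, lower semicontinuous, semialgebraic |
| Problem (1) with a mixed-integer follower | bounded semialgebraic |

The next example shows where the nonlinearity comes from.

**Example 1.** Let $P=[1,2]$ and $U=[0,2]$. The follower maximizes $y$ subject to $0\le y\le u$ and $y\le 2-(x-1)u$, and the leader pays $x+y$. A worst case is $u=2/x$, so $Q(x)=x+2/x$. The unique solution is $x=\sqrt2$.

We now prove the easy direction of Theorem 1. For fixed $v$, the set of $u$ with $Y(v,u)\neq\emptyset$ is convex. Hence $Q(v)<\infty$ if and only if $Y(v,u)\ne\emptyset$ for all vertices $u$ of $U$, and this condition defines a polytope. Replacing $P$ by this polytope does not change the represented function. We may therefore assume that (2) is feasible on $P\times U$.

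**Lemma 1.** *There are finitely many biaffine functions $\ell_{ij}$ such that*
$$\xi(v,u)=\max_i\min_j\ell_{ij}(v,u)\quad\text{on }P\times U. \tag{3}$$
*If $C$ is constant, they can be chosen affine. If $d=c_y$, then $\xi$ is a maximum of biaffine functions. If $n_y=1$, it is a maximum or a minimum of biaffine functions.*

*Proof.* Put $z=b(u)-C(u)v$. By duality, the optimal value of (2) is $\varphi=\max_j\mu_j^\top z$, where $\mu_j$ runs over the vertices of $\{\mu\ge0:D^\top\mu=d\}$. Dualizing once more gives
$$\min\{c_y^\top y:Dy\ge z,\ d^\top y\le\varphi\}=\max_i\,(\lambda_i^\top z-\rho_i\varphi),$$
where $(\lambda_i,\rho_i)$ runs over the vertices of $\{(\lambda,\rho)\ge0:D^\top\lambda-\rho d=c_y\}$. Since $\rho_i\ge0$, Equation (3) holds with $\ell_{ij}=c_v^\top v+(\lambda_i-\rho_i\mu_j)^\top z$. These functions are affine if $C$ is constant.

If $d=c_y$, then $\xi=c_v^\top v+\varphi$. If $n_y=1$, then $Y(v,u)$ is an interval whose endpoints are a maximum and a minimum of biaffine functions. The signs of $d$ and $c_y$ determine an endpoint at which $\xi$ is attained. ∎

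**Proposition 1.** *Every representable function is Lipschitz continuous and semialgebraic.*

*Proof.* The functions $\ell_{ij}(\cdot,u)$ have a common Lipschitz constant for $u\in U$. By (3), $Q$ is Lipschitz continuous; see also Lemma 2 of Lefebvre and Thürauf (2026). By Hoffman (1952), there is a constant $H$ with the following property: for $(x,w)\in P$ and $x'\in X$, some $(x',w')\in P$ satisfies $\|w-w'\|\le H\|x-x'\|$. Hence $f$ is Lipschitz continuous. It is semialgebraic by (3) and the Tarski–Seidenberg theorem. ∎

## 3. A Min-Max Formula for Lipschitz Semialgebraic Functions

For the converse, it is tempting to let the leader announce the value $t=f(x)$ and to penalize the equations of the graph. This fails at singular points.

**Example 2.** The graph of $f(x)=x^{3/2}$ on $[0,1]$ is given by $t^2=x^3$, $t\geq 0$. For every $K$, the penalized objective $t+K|t^2-x^3|$ equals $Kx^3$ at $t=0$, which is less than $f(x)$ for small $x>0$. In contrast, the parameterization $w\mapsto(w^2,w^3)$ of the graph yields the exact formula
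$$x^{3/2}=\min_{w\in[0,1]}\ w^3+\tfrac32|x-w^2|.$$

In general, the graph has no rational parameterization. However, it can be covered by rational images of smooth hypersurfaces, and this is enough.

### 3.1. Smooth Patches.

We use three known results. A *variety* is a reduced separated scheme of finite type over $\mathbb R$, and $V(\mathbb R)$ denotes its set of real points with the Euclidean topology.

**(F1)** A closed semialgebraic set is a finite union of sets $\{a:q_1(a)\ge0,\dots,q_r(a)\ge0\}$ with polynomials $q_i$ (Bochnak et al. 1998, Theorem 2.7.2).

**(F2)** For every irreducible variety $Z$, there are a smooth irreducible variety $V$ and a proper morphism $V\to Z$ that is an isomorphism over a dense Zariski-open subset of $Z$ (Hironaka 1964). A proper morphism induces a proper map on real points.

**(F3)** Every point of a smooth irreducible variety of dimension $e$ has a Zariski neighborhood isomorphic to $\{h=0,\ g\ne0\}\subset\mathbb A^{e+1}$. Here, $h$ and $g$ are real polynomials and $\partial h/\partial w_{e+1}$ has no zero on this set. This is the standard étale form of a smooth variety (Stacks Project, Tags 054L and 02GT).

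The next lemma is an algebraic form of the uniformization theorem (cf. Bierstone and Milman 1988), combined with an error bound. Let $W:=[0,1]^{n+1}$.

**Lemma 2.** *Let $\Gamma\subset\mathbb R^m$ be a nonempty compact semialgebraic set of dimension at most $n$. There are finitely many triples $(h_s,g_s,\pi_s)$, consisting of polynomials $h_s,g_s$ with $g_s>0$ on $W$ and a polynomial map $\pi_s:\mathbb R^{n+1}\to\mathbb R^m$, such that*

*(a) $\Gamma=\bigcup_s\{\pi_s(w)/g_s(w):w\in W,\ h_s(w)=0\}$;*

*(b) for all $s$ and $w\in W$, there is $\bar w\in W$ with $h_s(\bar w)=0$ and $\|w-\bar w\|\le|h_s(w)|$.*

*Proof.* By (F1), we may assume $\Gamma=\{a:q_1(a)\geq0,\dots,q_r(a)\ge0\}$. Then $\Gamma$ is the projection of the compact algebraic set
$$\{(a,\sigma):\sigma_i^2=q_i(a),\ i=1,\dots,r\}.$$
The projection has finite fibers, so this set has dimension at most $n$. Its Zariski closure is a variety of dimension at most $n$ with exactly these real points.

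We claim that for every variety $Z$ with $Z(\mathbb R)$ compact, there are finitely many morphisms $V\to Z$ such that the images of the sets $V(\mathbb R)$ cover $Z(\mathbb R)$. Here, each $V$ is smooth and irreducible, $V(\mathbb R)$ is compact, and $\dim V\le\dim Z$.

To see this, we use induction on $\dim Z$ and treat the irreducible components separately. For irreducible $Z$, take $V\to Z$ from (F2). Then $V(\mathbb R)$ is compact by properness. Its image contains all real points of a dense Zariski-open subset of $Z$. The complement of this subset is empty or a closed subvariety of smaller dimension, to which the induction hypothesis applies. This proves the claim.

Fix one such $V$, of dimension $e\le n$, and a point $a\in V(\mathbb R)$. Use the coordinates of (F3) near $a$. The composite map $V\to\mathbb A^m$ is a polynomial map divided by a power of $g$. After replacing $g$ by an even power of itself, we can write it as $\pi/g$ with $g(a)>0$.

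Choose a box around $a$ on which $g>0$ and $\partial h/\partial w_{e+1}\ne0$. Shrink it in the first $e$ coordinates until $h$ has opposite strict signs on the two facets orthogonal to the last axis. Every segment of the box joining these facets parallel to that axis then contains a zero of $h$. Thus, for each $w$ in the box, the mean value theorem gives a zero $\bar w$ in the box with
$$\|w-\bar w\|\le |h(w)|\,/\min|\partial h/\partial w_{e+1}|.$$
Now rescale the box to the unit cube, add $n-e$ unused coordinates, and multiply $h$ by a large constant. This gives (b).

The zeros of $h$ in the box form a neighborhood of $a$ in $V(\mathbb R)$, and $\pi/g$ maps them into $\Gamma$. Finitely many such neighborhoods cover each compact set $V(\mathbb R)$, which gives (a). ∎

### 3.2. Exact Penalization.

Let $f:X\to\mathbb R$ be semialgebraic and $L$-Lipschitz with respect to $\|\cdot\|_1$. Its graph is a compact semialgebraic set of dimension at most $n$. We apply Lemma 2 to it and write $\pi_s/g_s=(z_s,t_s)$ with values in $\mathbb R^n\times\mathbb R$.

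**Proposition 2.** *For sufficiently large $K$, the functions*
$$F_s(x,w):=t_s(w)+L\|x-z_s(w)\|_1+K|h_s(w)|$$
*satisfy*
$$f(x)=\min_{w\in W}\min_sF_s(x,w)\quad\text{for all }x\in X. \tag{4}$$

*Proof.* The maps $z_s$ and $t_s$ are smooth on $W$. We can therefore choose $K$ to be a Lipschitz constant of $w\mapsto t_s(w)+L\|x-z_s(w)\|_1$ for all $s$ and $x$. Given $w\in W$, take $\bar w$ from Lemma 2(b). By Lemma 2(a), $z_s(\bar w)\in X$ and $t_s(\bar w)=f(z_s(\bar w))$. Thus,
$$F_s(x,w)\ge f(z_s(\bar w))+L\|x-z_s(\bar w)\|_1\ge f(x).$$
Conversely, Lemma 2(a) provides $s$ and $w$ with $h_s(w)=0$ and $(z_s(w),t_s(w))=(x,f(x))$. For these, $F_s(x,w)=f(x)$. ∎

With more auxiliary variables, we can remove the denominators and reduce all nonlinearities to single products.

**Corollary 1.** *There are a polytope $W'$ and affine functions $\alpha_i,\beta_i,\gamma_i$, $i=1,\dots,r$, such that, with $v=(x,w')$,*
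$$f(x)=\min_{w'\in W'}\max_i\ \{\alpha_i(v)\beta_i(v)+\gamma_i(v)\}\quad\text{for all }x\in X. \tag{5}$$

*Proof.* Since $g_s>0$, each function $g_sF_s$ is a finite maximum of polynomials on $X\times W$. Choose $R\ge1/g_s$ and $K'\ge|F_s|$ there, for all $s$. For $\tau\in[0,R]$, we have
$$\tau g_sF_s+K'|\tau g_s-1|\ge F_s,$$
with equality at $\tau=1/g_s(w)$. Hence, with $\theta$ ranging over a standard simplex, (4) becomes
$$f(x)=\min_{w,\tau,\theta}\ \sum_s\theta_s\big(\tau g_sF_s+K'|\tau g_s-1|\big).$$
Because $\theta,\tau\ge0$, the objective is a finite maximum of polynomials $p_i(\zeta)$ in $\zeta=(x,w,\tau,\theta)$. Let $\delta\geq1$ bound their degrees.

Introduce a variable $m_\nu$ for each multi-index with $0<|\nu|\le\delta$, and put $m_0=1$. Restrict $m$ to a box that contains all vectors of monomials $(\zeta^\nu)_\nu$. For each $\nu\ne0$, fix an index $j$ with $\nu_j>0$ and define the residual
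$$\Delta_\nu:=m_\nu-\zeta_j\,m_{\nu-e_j}. \tag{6}$$
Since $\zeta$ is bounded, induction on $|\nu|$ gives a constant $K_0$ with $|m_\nu-\zeta^\nu|\le K_0\max_{\nu'}|\Delta_{\nu'}|$.

Let $\tilde p_i(m)$ be the affine function obtained from $p_i$ by replacing each $\zeta^\nu$ with $m_\nu$. For sufficiently large $K''$, it follows that
$$\max_ip_i(\zeta)=\min_m\Big(\max_i\tilde p_i(m)+K''\max_\nu|\Delta_\nu|\Big).$$
The expression in parentheses is the maximum of the functions $\tilde p_i(m)\pm K''\Delta_\nu$. Each of them is a product of two affine functions plus an affine function. ∎

## 4. Constructing the Instances

We now realize the objective functions in (5) and (4) as worst-case costs. In both constructions, $c_v=0$ and the follower's response is unique.

### 4.1. One Uncertain Parameter.

In Example 3 of Lefebvre and Thürauf (2026), the worst-case scenario tracks the leader's decision. We use this effect at $r$ different places of a single interval. At the $i$th place, the scenario tracks $\alpha_i(v)$, and the uncertain matrix multiplies it by $\beta_i(v)$.

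**Lemma 3.** *Let $P$ be a nonempty polytope and let $\alpha_i,\beta_i,\gamma_i$, $i=1,\dots,r$, be affine. There is an instance with $U=[0,r]$, two follower variables, and $2r+3$ follower constraints such that $Q=\max_i\{\alpha_i\beta_i+\gamma_i\}$ on $P$.*

*Proof.* Choose $R,K>0$ with $|\alpha_i|\le R$ and $2R|\beta_i|\le K$ on $P$ for all $i$. Define
$$p_i(v):=i-\tfrac12+\frac{\alpha_i(v)}{2R},\qquad T_i(v,u):=R(2u-2i+1)\beta_i(v)+\gamma_i(v).$$
Then $0\le p_1\le\dots\le p_r\le r$. Moreover, $T_i$ is biaffine and $K$-Lipschitz in $u$, and $T_i(v,p_i(v))=\alpha_i(v)\beta_i(v)+\gamma_i(v)$. Next, put
$$B_j:=2K\sum_{l=1}^j(u-p_l(v))\quad(0\le j\le r),\qquad A_i:=\tfrac12(B_{i-1}+B_i)+T_i\quad(1\le i\le r).$$
With a sufficiently large constant $M$, the follower solves
$$\min\ y_1+y_2\quad\text{s.t.}\quad y_1\ge A_i\ \ \forall i,\qquad y_2\ge B_j\ \ \forall j,\qquad y_1,y_2\le M.$$
The leader pays $y_1-y_2$. Hence $\xi=\max_iA_i-\max_jB_j$.

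Since $\max\{B_{i-1},B_i\}=\frac12(B_{i-1}+B_i)+K|u-p_i(v)|$, we obtain
$$A_i-\max_jB_j\le T_i(v,u)-K|u-p_i(v)|\le T_i(v,p_i(v)).$$
At $u=p_i(v)$, the increment $B_l-B_{l-1}$ is nonnegative for $l\le i$ and nonpositive for $l\ge i$. Therefore, $\max_jB_j=B_{i-1}=B_i$, and both inequalities are tight. Maximizing over $u$ and $i$ proves the claim. ∎

### 4.2. One Follower Variable.

For a matrix $E$, let $\operatorname{val}E:=\max_u\min_j(u^\top E)_j$, where $u$ ranges over the standard simplex. Let $\mathcal G(P)$ be the set of functions $v\mapsto\operatorname{val}E(v)$ on $P$ for which $E(v)$ has affine entries. The closure properties below are elementary; compare Ashkenazi-Golan et al. (2019) for one parameter.

**Lemma 4.** *Every function in $\mathcal G(P)$ is the worst-case cost $Q$ of an instance with $n_y=1$. The set $\mathcal G(P)$ contains the affine functions and is closed under linear combinations, maxima, minima, products, and reciprocals of positive functions.*

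*Proof.* Let $U$ be the standard simplex. The follower maximizes $y$ subject to $y\ge-M$ and $y\le(u^\top E(v))_j$ for all $j$, and the leader pays $y$. For large $M$, this gives $Q(v)=\operatorname{val}E(v)$.

Affine functions are the values of $1\times1$ games. Closure under scalar multiples follows from positive homogeneity and $-\operatorname{val}E=\operatorname{val}(-E^\top)$.

We next show that $\operatorname{val}\hat E\in\mathcal G(P)$ whenever all entries $\hat E_{ij}=\operatorname{val}E^{ij}$ belong to $\mathcal G(P)$. Consider the following game.

- The row player picks $i$ and, for every $j$, a row $a_j$ of $E^{ij}$.
- The column player picks $j$ and, for every $i$, a column $b_i$ of $E^{ij}$.
- The payoff is the entry $(a_j,b_i)$ of $E^{ij}(v)$, which is affine in $v$.

The row player guarantees $\operatorname{val}\hat E(v)$ by drawing $i$ optimally for $\hat E(v)$ and then each $a_j$ optimally for $E^{ij}(v)$. The column player guarantees the same value by the symmetric strategy. Thus, the game has value $\operatorname{val}\hat E(v)$.

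Maxima and minima are the values of games with one column and one row, respectively. The remaining operations follow from
$$\operatorname{val}\begin{pmatrix}a&b\\b&a\end{pmatrix}=\frac{a+b}2,\qquad \operatorname{val}\begin{pmatrix}a&0\\0&b\end{pmatrix}=\frac{ab}{a+b},$$
where the second identity holds for $a,b\ge0$ with $a+b>0$. The first identity gives sums. For a constant $\kappa>\max_P|a|$, the second one applied to $(|a|,\kappa-|a|)$ gives $|a|-a^2/\kappa$. This yields squares, and hence products. Finally, a positive function in $\mathcal G(P)$ is continuous and can be scaled so that $a\ge1$. The pair $(1,a-1)$ then gives $1-1/a$. ∎

### 4.3. Proof of Theorem 1.

Each of (iii) and (iv) implies (i), and (i) implies (ii) by Proposition 1. Assume (ii). Corollary 1 and Lemma 3, with $P=X\times W'$, give (iii). By Lemma 4, the function $\min_sF_s$ belongs to $\mathcal G(X\times W)$ and is therefore the worst-case cost of an instance with $n_y=1$. Together with (4), this gives (iv). ∎

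## 5. Lower Bounds and Consequences

### 5.1. Lower Bounds on the Dimensions.

Each form in Theorem 1 leaves one dimension unbounded. This is unavoidable, even for functions of one variable.

**Theorem 2.** *Let $X=[0,1]$.*

*(i) The function $\sqrt{1+x}$ has no representation without auxiliary variables.*

*(ii) For every $m$, there is $N$ such that any representation of $x^N$ with $n_u\le m$ has more than $m$ auxiliary variables and at least two follower variables.*

*Proof.* (i) Write the scenarios as convex combinations of the vertices $u^l$ of $U$. Then (3) gives $Q(x)=\max_i\operatorname{val}E^i(x)$, where $E^i_{lj}(x)=\ell_{ij}(x,u^l)$. Each game value is attained at a basic solution of a linear problem. By Cramer's rule, $Q$ agrees at every point with one of finitely many rational functions. A representation would thus yield a polynomial identity $p^2=(1+x)q^2$ with $q\neq0$, which is impossible by the parity of the degrees.

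(ii) We use the following bound (Basu et al. 2006, Theorem 14.16). Let $\Phi$ be a Boolean combination of polynomial inequalities of degree at most two. Then
$$\exists a\in\mathbb R^p\ \forall u\in\mathbb R^q:\ \Phi(x,t,a,u) \tag{7}$$
has a quantifier-free equivalent in $(x,t)$ whose degrees are bounded in terms of $p$ and $q$ alone. In particular, the bound does not depend on the number of inequalities. Let $\delta$ be such a bound for $p\le(m+1)^2$ and $q\le m$, and choose $N>\max\{\delta,1\}$. Suppose that $f(x)=x^N$ is represented with $n_u\le m$.

If there are at most $m$ auxiliary variables, then by (3) the epigraph of $f$ is described by a formula (7) with $a=w$.

Now let $n_y=1$. If $\xi$ is a maximum of biaffine functions, then $Q$ and $f$ are piecewise linear, which is false for $x^N$. By Lemma 1, we thus have $\xi=\min_j\ell_j$. Helly's theorem, applied to the convex sets $\{u\in U:\ell_j(v,u)\ge t\}$, gives
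$$Q(v)=\min_{1\le|J|\le m+1}\ \max_{u\in U}\ \min_{j\in J}\ell_j(v,u).$$
For fixed $J$, the inner expression depends on $v$ only through the coefficients of the affine functions $\ell_j(v,\cdot)$, $j\in J$. These form a vector $a$ with at most $(m+1)^2$ entries. As $v=(x,w)$ ranges over $P$, the pair $(x,a)$ ranges over a polytope. Hence the epigraph of $f$ is a finite union of sets of the form (7).

In both cases, the epigraph has a quantifier-free description by nonzero polynomials of degree at most $\delta$. Every boundary point $(x,x^N)$ is a zero of one of them. Some polynomial therefore vanishes at infinitely many such points and is divisible by $t-x^N$. This contradicts $N>\delta$. ∎

### 5.2. Exact Solution Methods.

**Corollary 2.** *The optimal values of feasible instances of (1) with rational data are exactly the real algebraic numbers. Each such number is both the optimal value and the unique solution of a rational instance with one leader variable and one follower variable.*

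*Proof.* Optimal values are algebraic by the Tarski–Seidenberg theorem. Conversely, let $\theta$ be a real algebraic number with minimal polynomial $p\in\mathbb Q[x]$. Since $\theta$ is a simple root, there are an interval $P$ around $\theta$ with rational endpoints and a rational $K>0$ such that $|p'|\ge2/K$ on $P$. Then
$$x+K|p(x)|\ge\theta+|x-\theta|\quad\text{on }P,$$
with equality at $\theta$. Lemma 4 realizes the left-hand side as a worst-case cost, and all constants in its proof can be chosen rational. ∎

For rational data and finitely many rational scenarios, the CCG master problem has a rational optimal value by (3). If the optimal value of (1) is irrational, no rule that generates rational scenarios can therefore close the gap. For such rules, the positive tolerance in Theorem 5 of Lefebvre and Thürauf (2026) is necessary. Likewise, there is in general no mixed-integer linear reformulation with rational data and the same optimal value.

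**Corollary 3.** *Deciding whether a rational instance of (1) has optimal value at most zero is hard for the existential theory of the reals, even if $n_u=1$ and $n_y=2$.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether a system of equations of the types $v_i=1$, $v_i+v_j=v_l$, and $v_iv_j=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al. 2022). The largest absolute violation of these equations has the form required in Lemma 3. The resulting instance can be written down in polynomial time. ∎

## 6. Other Problem Variants

We now prove the remaining rows of Table 1. The two piecewise linear cases are essentially known; compare Basu et al. (2021).

A *coupling constraint* is a linear inequality in $(v,y)$ that is added to the infimum defining $\xi$, but not to (2). If no optimal response satisfies it, then $\xi=+\infty$. A *mixed-integer follower* has integrality conditions on some components of $y$ in (2).

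**Proposition 3.** *Let $X$ be a nonempty polytope. A function $f:X\to\mathbb R$ is representable*

*(i) with $d=c_y$ if and only if it is convex and piecewise linear;*

*(ii) with constant $C$, or with a finite set $U$ in place of a polytope, if and only if it is continuous and piecewise linear;*

*(iii) with coupling constraints if and only if it is bounded, lower semicontinuous, and semialgebraic;*

*(iv) with a mixed-integer follower if and only if it is bounded and semialgebraic.*

*Proof.* (i) By Lemma 1, $Q$ is a maximum of finitely many affine functions, one for each biaffine piece and vertex of $U$. Partial minimization over a polytope preserves convexity and piecewise linearity. Conversely, let the follower minimize an upper bound on the affine pieces of $f$.

(ii) By (3), the graph of $f$ is defined by a first-order formula in linear inequalities. It is therefore a finite union of polyhedra, by Fourier–Motzkin elimination and the continuity shown in Proposition 1. That proof also applies to finite $U$. Conversely, a continuous piecewise linear function on $X$ is a max-min of affine functions (Ovchinnikov 2002), and hence a difference of two maxima of affine functions. The follower in Lemma 3 evaluates such a difference without uncertainty.

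In (iii) and (iv), boundedness follows from Standing Assumption 1. Semialgebraicity follows from the Tarski–Seidenberg theorem, since only finitely many integer vectors are feasible. For the converse statements, choose $B>0$ with $|f|\le B$.

(iii) For fixed $u$, the follower's optimal value is continuous on the polytope of those $v$ for which (2) is feasible. Thus, $\{(v,y):v\in P,\ y\in S(v,u)\}$ is compact, and $\xi(\cdot,u)$ is lower semicontinuous. So is $Q$, and by compactness of $P$, so is $f$.

Conversely, let $\Gamma$ be the closure of the graph of $f$. As in Bolte et al. (2024), lower semicontinuity gives $f(x)=\min\{t:(x,t)\in\Gamma\}$. The distance to $\Gamma$ is Lipschitz continuous and semialgebraic. We represent it on $X\times[-B,B]$ by the instance from Theorem 1(iii), in which the response is unique and $\xi=y_1-y_2$. Add the coupling constraint $y_1-y_2\le0$ and replace the leader's objective by $t$. Then $(x,t)$ extends to a feasible leader decision if and only if $(x,t)\in\Gamma$.

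(iv) Let $v=(x,t)\in X\times[-B,B]$, and let $\delta\ge1$ bound the degrees in a description of the graph of $f$. The scenario is a vector $(m_\nu)_{0<|\nu|\le\delta}$ in a box containing all vectors $(v^\nu)_\nu$.

Let $\Psi$ be the statement that all residuals (6), with $\zeta=v$, vanish and that $t\ne f(x)$. Replacing each monomial $v^\nu$ in the description of the graph by $m_\nu$ turns $\Psi$ into a Boolean combination of biaffine inequalities $s_j(v,m)\ge0$, $j=1,\dots,r$. With a large constant $M$, the follower maximizes $\sum_{j=1}^ry_j$ subject to
$$s_j(v,m)\ge-M(1-y_j),\qquad y_j\in\{0,1\}.$$
Thus, $y_j=1$ if and only if $s_j\ge0$.

Add a continuous follower variable $y_0$ with $t\le y_0\le B$. For each truth assignment $\sigma\in\{0,1\}^r$ that satisfies $\Psi$, impose
$$y_0\ge B-2B\sum_{j=1}^r|y_j-\sigma_j|.$$
These constraints are linear in the binary variables and do not restrict them, because $y_0=B$ is always feasible. The leader pays $y_0$. The optimistic response gives $\xi=B$ if $\Psi$ holds and $\xi=t$ otherwise. Consequently, $Q(x,t)=t$ if $t=f(x)$, and $Q(x,t)=B$ otherwise. Minimizing over $t$ yields $f(x)$. ∎

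## 7. Conclusion

Continuous linear robust bilevel problems without coupling constraints represent, on polytopes, exactly the Lipschitz semialgebraic functions. Three ingredients are needed to leave the piecewise linear class: a follower with her own objective, a continuum of scenarios, and uncertainty in the coefficients of the leader's variables. When all three are present, one uncertain parameter and two follower variables already give the full class.

Two questions remain open. First, the number of auxiliary variables needed to represent all Lipschitz semialgebraic functions on $[0,1]^n$ lies between $1$ and $n+1$, and we have not determined it. Second, our proof does not bound the size of a representation. It would be interesting to know which descriptions of a function can be converted into instances of polynomial size.

## References

Abrahamsen, M., A. Adamaszek, and T. Miltzow (2022). "The Art Gallery Problem is ∃ℝ-complete." In: *Journal of the ACM* 69.1.

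Ashkenazi-Golan, G., E. Solan, and A. Zseleva (2019). *Characterizing the Value Functions of Polynomial Games*. arXiv: 1910.06798.

Basu, A., C. T. Ryan, and S. Sankaranarayanan (2021). "Mixed-integer bilevel representability." In: *Mathematical Programming* 185, pp. 163–197.

Basu, S., R. Pollack, and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer.

Beck, Y., I. Ljubić, and M. Schmidt (2023). "A survey on bilevel optimization under uncertainty." In: *European Journal of Operational Research* 311.2, pp. 401–426.

Bierstone, E. and P. D. Milman (1988). "Semianalytic and subanalytic sets." In: *Publications Mathématiques de l'IHÉS* 67, pp. 5–42.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Bolte, J., Q.-T. Le, E. Pauwels, and S. Vaiter (2024). *Geometric and computational hardness of bilevel programming*. arXiv: 2407.12372.

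Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Hironaka, H. (1964). "Resolution of singularities of an algebraic variety over a field of characteristic zero I, II." In: *Annals of Mathematics* 79, pp. 109–326.

Hoffman, A. J. (1952). "On approximate solutions of systems of linear inequalities." In: *Journal of Research of the National Bureau of Standards* 49.4, pp. 263–265.

Jeroslow, R. G. and J. K. Lowe (1984). "Modelling with integer variables." In: *Mathematical Programming Studies* 22, pp. 167–184.

Lefebvre, H. and J. Thürauf (2026). *Robust Bilevel Optimization with a Wait-and-See Follower: A Column-and-Constraint Generation Approach*. Preprint.

McShane, E. J. (1934). "Extension of range of functions." In: *Bulletin of the American Mathematical Society* 40.12, pp. 837–842.

Ovchinnikov, S. (2002). "Max-min representation of piecewise linear functions." In: *Beiträge zur Algebra und Geometrie* 43.1, pp. 297–302.

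The Stacks Project Authors. *The Stacks Project*. URL: https://stacks.math.columbia.edu.

Xu, L. (2023). "A Study on Multilevel Optimization Subject to Uncertainty." Doctoral dissertation. University of Pittsburgh.
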